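\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{\bf Gradient Estimation by Compressive Sensing without Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous perturbation estimates a gradient with negligible bias, but its variance grows with the dimension. Compressive sensing exploits the structure of the gradient, but is biased. We show that the two advantages can be combined for any structure. If the gradient lies in a set $K$ of Gaussian width $w$, then $m$ function evaluations on average give an exactly unbiased estimate with variance $O(w^2/m)$. One bit per evaluation suffices, and in that model the least possible product of cost and second moment is of order $w^2$ for every compact $K$ containing the origin. For symmetric convex $K\subset\R^n$, exact values can improve this by at most a factor of order $\log n$, and by at most a constant if the design is non-adaptive. For almost sparse gradients we give an exactly unbiased estimator with the usual error of $l_1$-minimization. It uses two linear programs and a fixed, optimal number $O(s\log(en/s))$ of non-adaptive evaluations. We apply these results to the complexity of estimating the gradient outer product matrix, and to stochastic optimization.

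\medskip\noindent
{\it Keywords:} Gradient estimation; Compressive sensing; Unbiased estimation; Gaussian width; Gradient outer product matrix.
\end{abstract}

\section{Introduction}

Many procedures in optimization and manifold learning need gradients of a function $f:\R^n\to\R$ that can only be evaluated, often at great expense. These procedures average many gradient estimates. Errors of mean zero disappear in the average, while a systematic error stays. One therefore wants an estimator that uses few evaluations, has moderate variance, and has the right mean.

Spall's Simultaneous Perturbation (SP) \cite{Spall} uses two evaluations and has the right mean up to discretization error, but its variance is of order $n\|\nabla f\|^2$. Borkar, Dwaracherla and Sahasrabudhe \cite{BDS} argued from a theorem of Austin \cite{Austin} that gradients in high dimension are often almost sparse, and combined SP with $l_1$-minimization. They pointed out that the nonlinear reconstruction need not be unbiased. This affects both of their applications. Their error bound for the gradient outer product matrix has a term that does not decrease with the sample size, and their descent scheme is only shown to approach a neighbourhood of a minimum. Later estimators use the Lasso \cite{WDBS}, greedy recovery \cite{ZORO}, or adaptive search with $O(s\log\log(n/s))$ evaluations \cite{QT}. None of them combines an exact mean with the error bound of sparse recovery.

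We ask what it costs to remove the bias. Suppose that $\nabla f$ lies in a known set $K$, which may describe sparsity, low rank or any other structure. The basic result of compressive sensing for such a set, the low $M^*$ estimate \cite{PT}, gives a biased reconstruction with error $O(w(K)/\sqrt m)$ from $m$ measurements. Here $w(K)$ is the Gaussian width. We prove the following.
\begin{itemize}
\item The same error is attained by an exactly unbiased estimator that uses $m$ evaluations on average, for every compact $K$ (Theorem~\ref{general}).
\item For almost sparse gradients this is possible with a fixed number of non-adaptive evaluations and two runs of $l_1$-minimization (Theorem~\ref{sparse}). It is impossible with a Gaussian matrix of fixed size, as used in \cite{BDS}, whatever the decoder (Theorem~\ref{nogo}).
\item The Gaussian width is also a lower bound, for every symmetric convex $K$ (Theorem~\ref{lower}). Thus $w(K)^2$ takes over the role that $n$ has for SP.
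\item Estimating the gradient outer product matrix to small accuracy $\epsilon$ takes $w(K)^2/\epsilon^2$ evaluations, up to a factor of order $\log n$. For almost sparse gradients and non-adaptive designs the exact order is $s\log(en/s)/\epsilon^2$ (Theorem~\ref{egop}).
\end{itemize}

Removing bias by randomly truncating a telescoping sum is an idea of McLeish \cite{McL} and Rhee and Glynn \cite{RG}. It has been applied to the step size of finite differences \cite{MH}, where the variance remains of order $n$. A direct combination of this idea with the $M^*$ estimate loses a factor $\log^2 n$ and sometimes uses $n$ evaluations. Theorem~\ref{general} avoids that loss by a truncation that depends on the data and is controlled by generic chaining. Theorem~\ref{sparse} also avoids the random budget, by running a separate telescoping sum in each coordinate. Its heavy-tailed weights come from precision sampling \cite{AKO}. The closest earlier results to it are the $l_1$-samplers of Jayaram and Woodruff \cite{JW}, which draw a coordinate from a linear sketch with probabilities that are correct up to $n^{-c}$. Our lower bound for non-adaptive designs adapts the geometric superposition of \cite{DIPW} and the channel capacity argument of \cite{PW}.

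Sections~\ref{CS} and \ref{SP} collect what we need about compressive sensing and SP. The estimators are in section~\ref{Main} and the lower bounds in section~\ref{LB}. Section~\ref{App} treats manifold learning and optimization.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\circ$ for the coordinatewise product, and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural, $n\ge2$, and $C,c$ denote positive absolute constants that may change from line to line.

\section{Gradient Estimation: Removing the Bias of Compressive Sensing}

\subsection{Compressive Sensing}\label{CS}

\begin{defi}
A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\sigma_s(g)_p$ is the $l_p$-distance from $g$ to the $s$-sparse vectors. The Gaussian width of a compact set $K\subset\R^n$ is
$$w(K)=\E\max_{t\in K}\ip{\xi}{t},\qquad \xi\sim N(0,I_n).$$
\end{defi}

Considering two points of $K$ shows that $\diam K\le\sqrt{2\pi}\,w(K)$. Our model for almost sparse vectors is
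$$K_s=\{g:\|g\|\le1,\ \|g\|_1\le\sqrt s\},\qquad s\in\{1,\dots,n\}.$$
Both $K_s$ and the set of $s$-sparse unit vectors have squared width of order $s\log(en/s)$ \cite{PV}.

We use two decoders. The first picks the best candidate from a finite list.

\begin{lemma}\label{list}
Let $M\ge8$, let $T\subset\R^n$ have at most $2^M$ points, and let $A$ be an $M\times n$ standard Gaussian matrix. Fix $g$ and suppose that $\|y-Ag\|_\infty\le\eta$, where the error may depend on $A$. If $t$ minimizes $\|At-y\|$ over $T$, then
$$\E\|t-g\|\le C(\dist(g,T)+\eta).$$
\end{lemma}

\begin{proof}
Let $Z$ be the maximum of $\sqrt M\|t'-g\|/\|A(t'-g)\|$ over $t'\in T\setminus\{g\}$. Chernoff's bound gives $P(\chi_M^2\le M/u^2)\le(\sqrt e/u)^M$. Hence $P(Z>u)\le(4/u)^M$ and $\E Z^2\le C$. If $t^*\in T$ is nearest to $g$, the minimality of $t$ gives
$$\|t-g\|\le Z\big(\|A(t^*-g)\|/\sqrt M+2\eta\big).$$
Now apply the Cauchy--Schwarz inequality.
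\end{proof}

The lists are supplied by the majorizing measure theorem.

\begin{theorem}[Talagrand \cite{Tal}]\label{mm}
For every compact $K$ there are sets $T_j\subset K$ with $|T_j|\le2^{2^j}$ and
$$\sup_{g\in K}\sum_{j\ge0}2^{j/2}\dist(g,T_j)\le Cw(K).$$
\end{theorem}

The second decoder is $l_1$-minimization. Given $A$, let $\Delta(y)$ be a minimizer of $\|z\|_1$ subject to $Az=y$, with ties broken by a fixed measurable rule.

\begin{lemma}\label{bp}
For $1\le r\le n$ there is an $M\times n$ matrix $A$, with $M\le Cr\log(en/r)$ and columns of norm at most $2$, such that
$$\|\Delta(Az+e)-z\|\le C\|e\|\quad\text{for all $r$-sparse $z$ and all }e\in\R^M.$$
\end{lemma}

\begin{proof}
We use a theorem of Wojtaszczyk \cite{Woj}, in the form of \cite[Theorem 11.9]{FR} with $p=2$. For suitable absolute constants $c_1,c_2,c_3$, a matrix with independent $N(0,1/M)$ entries satisfies the displayed inequality with probability at least $1-3e^{-c_1M}$, provided that $n\ge c_2M$ and $r\le c_3M/\log(en/M)$. Take $M$ to be a large multiple of $r\log(en/r)$. Then the bound on the columns, which fails with probability at most $ne^{-cM}$, can be met as well. If this $M$ exceeds $n/c_2$, use the identity matrix.
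\end{proof}

\subsection{Simultaneous Perturbation}\label{SP}

Assume that $\nabla f$ is $\beta$-Lipschitz for a known $\beta>0$. Fix $x$ and put $g=\nabla f(x)$. Given a direction $a$ and an accuracy $\eta>0$, Taylor's theorem gives
\begin{equation}\label{fd}
\Big|\frac{f(x+\delta a)-f(x)}{\delta}-\ip ag\Big|\le\frac\eta2
\qquad\text{for }\ \delta=\frac{\eta}{\beta(1+\|a\|^2)}.
\end{equation}
So once $f(x)$ is known, one evaluation measures $\ip ag$ to any prescribed accuracy.

A \emph{comparison} is a weaker query. It only tells whether the quotient in \eqref{fd} exceeds a number of our choice. Starting from a guess $b$ and moving in steps of length $\eta$, we can measure $\ip ag$ to accuracy $\eta$ with at most
\begin{equation}\label{walk}
3+|\ip ag-b|/\eta
\end{equation}
comparisons. A procedure is \emph{non-adaptive} if its evaluation points, and their number, are chosen (possibly at random) before any value is seen.

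With an $m\times n$ standard Gaussian matrix $A$, the averaged SP estimate $A^TAg/m$ is unbiased and has variance $(n+1)\|g\|^2/m$. No unbiased decoder for this design does essentially better, even on rather sparse vectors.

\begin{theorem}\label{nogo}
Let $k=\lceil C(m+\log n)\rceil\le n/2$, with $C$ large enough. Let $\hat g$ be computed from $A$, the exact vector $Ag$, and independent randomness. If $\E\hat g=g$ and $\E\|\hat g\|^2\le V\|g\|^2$ for all $(k+1)$-sparse $g$, then $V\ge cn/m$.
\end{theorem}

\begin{proof}
Let $g=\theta e_\iota+\sum_{j\le k}\xi_je_j$. Here $e_j$ are the coordinate vectors, $\theta$ and the $\xi_j$ are standard normal, $\iota$ is uniform on $\{k+1,\dots,n\}$, and all are independent. Let $A_i$ be the columns of $A$, let $B$ consist of the first $k$ of them, and put $\gamma_i=(BB^T)^{-1/2}A_i$. By standard Gaussian tail bounds, with probability at least $1-n^{-2}$ we have $BB^T\succeq(k/4)I_m$ and $\max_i\|A_i\|^2\le k/8$. Fix such an $A$. Then $\|\gamma_i\|^2\le4\|A_i\|^2/k\le1/2$.

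The observation is equivalent to $Y=\theta\gamma_\iota+N(0,I_m)$. Given $\iota=i$, its density relative to $N(0,I_m)$ is
$$L_i(y)=(1+\|\gamma_i\|^2)^{-1/2}\exp\Big(\frac{\ip{\gamma_i}y^2}{2(1+\|\gamma_i\|^2)}\Big)\ge\sqrt{2/3},$$
and $|\E[\theta\mid Y,\iota=i]|\le|\ip{\gamma_i}Y|$. With $\zeta\sim N(0,I_m)$, Bayes' formula gives
$$\E\big\|\E[\theta e_\iota\mid Y]\big\|^2
\le\frac1{n-k}\,\E\frac{\sum_{i>k}\ip{\gamma_i}\zeta^2L_i(\zeta)^2}{\sum_{i>k}L_i(\zeta)}
\le\frac C{n^2}\sum_{i>k}\|\gamma_i\|^2\,\E\big[\zeta_1^2e^{\zeta_1^2/3}\big].$$
Averaging over $A$, with the exceptional event contributing at most $n^{-2}$, we get $\E\|\E[\theta e_\iota\mid A,Y]\|^2\le Cm/(kn)$. By unbiasedness and Cauchy--Schwarz,
$$1=(\E\ip{\hat g}{\theta e_\iota})^2\le V(k+1)\cdot Cm/(kn).\qedhere$$
\end{proof}

So either the number of measurements or their distribution has to change. We show next that each change is enough.

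\subsection{Main results}\label{Main}

The first algorithm keeps the Gaussian directions. It refines its estimate in blocks of doubling size. As in sequential compressive sensing \cite{MSW}, it estimates its current error from a few extra measurements, and it uses this estimate to decide at random whether to continue. The current estimate also sets the thresholds for comparisons, as in \cite{BFNPW}. Let $w=w(K)>0$, let $T_j$ be as in Theorem~\ref{mm}, and let $\kappa$ be a small absolute constant.

\begin{algo}[Gradient in a general set $K$, with parameter $m>0$]\label{A1}
Choose any $t_2\in K$. Put $\rho_2=\diam K$, $q_1=1$ and $\hat g=t_2$. Draw $U$ uniformly from $(0,1)$. For $j=2,3,\dots$:
\begin{enumerate}
\item Put $q_j=\min\{q_{j-1},\ (m/w)2^{-j/2}\rho_j\}$. If $U\ge q_j$, stop and output $\hat g$.
\item Draw fresh standard Gaussian matrices $A$ with $2^{j+1}$ rows and $A'$ with two rows. Measure the entries of $Ag$ and $A'g$ to accuracy $\kappa\rho_j$, obtaining $y$ and $y'$. With comparisons, use $At_j$ and $A't_j$ as the guesses.
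\item Let $t_{j+1}$ minimize $\|At-y\|$ over $T_{j+1}$, and put $\rho_{j+1}=\|A't_{j+1}-y'\|+2\kappa\rho_j$.
\item Add $(t_{j+1}-t_j)/q_j$ to $\hat g$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{general}
Let $K$ be compact and $g=\nabla f(x)\in K$. Algorithm~\ref{A1} uses at most $Cm$ evaluations, or at most $Cm$ comparisons, in expectation. Its output satisfies
$$\E\hat g=\nabla f(x),\qquad \E\|\hat g-\nabla f(x)\|^2\le\frac{Cw(K)^2}{m}.$$
\end{theorem}

\begin{proof}
For the analysis, run all the blocks regardless of $U$. Then the sequence $(t_j,\rho_j,q_j)_j$ is independent of $U$. Put $d_j=\|g-t_j\|$.

\emph{The errors are summable.} For $j\ge3$, the matrix $A'$ used for $\rho_j$ is independent of $t_j$. So $\|A'(t_j-g)\|=d_jR_j$, where $R_j$ is distributed as the length of a standard Gaussian vector in $\R^2$ and is independent of $d_j$. The measurement error in $y'$ has norm at most $\sqrt2\,\kappa\rho_{j-1}$. Therefore
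\begin{equation}\label{rho}
d_jR_j<\rho_j\le d_jR_j+4\kappa\rho_{j-1}.
\end{equation}
In particular every $q_j$ is positive. Put $\alpha_j=\E(d_j+\rho_j)$. Apply Lemma~\ref{list} conditionally on the earlier blocks. Together with \eqref{rho} it gives
$$\alpha_j\le C_1\dist(g,T_j)+C_1\kappa\,\alpha_{j-1}\qquad(j\ge3)$$
for an absolute constant $C_1$. Take $\kappa=1/(2C_1)$. Multiply by $2^{j/2}$ and sum over a finite range. The last terms contribute at most $1/\sqrt2$ times the sum being estimated, and $\alpha_2\le2\diam K\le Cw$. By Theorem~\ref{mm},
\begin{equation}\label{sum}
\sum_{j\ge2}2^{j/2}\alpha_j\le Cw.
\end{equation}

\emph{Cost.} Given the earlier blocks, step 2 is carried out for the index $j$ with probability $q_j\le(m/w)2^{-j/2}\rho_j$. By \eqref{walk}, the expected number of comparisons is at most
$$\sum_{j\ge2}(2^{j+1}+2)\,\E\Big[q_j\Big(3+\frac{d_j}{\kappa\rho_j}\Big)\Big]\le\frac{Cm}w\sum_{j\ge2}2^{j/2}\alpha_j\le Cm.$$
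The same bound covers evaluations. In particular the algorithm stops almost surely.

\emph{Mean and variance.} Put $Z_j=\mathbf 1\{U<q_j\}/q_j$, so that $Z_1=1$ and $Z_j=0$ for all large $j$. The output is $t_2+\sum_{j\ge2}Z_j(t_{j+1}-t_j)$. Summation by parts gives
\begin{equation}\label{series}
\hat g-g=\sum_{j\ge2}(Z_j-Z_{j-1})(g-t_j).
\end{equation}
Given all the blocks, $(Z_j)$ is a martingale with $\E Z_j^2=1/q_j$. The terms of \eqref{series} are therefore centered and orthogonal, with second moments $\E[(1/q_j-1/q_{j-1})d_j^2]$. The factor in parentheses vanishes unless $q_j=(m/w)2^{-j/2}\rho_j$. Also $\E[d_j^2/\rho_j]\le C\E d_j$. For $j=2$ this holds because $\rho_2\ge d_2$. For $j\ge3$ it follows from \eqref{rho} and $\E R_j^{-1}=\sqrt{\pi/2}$. By \eqref{sum}, the second moments add up to at most
$$\frac wm\sum_{j\ge2}2^{j/2}\,\E\frac{d_j^2}{\rho_j}\le\frac{Cw^2}m.$$
So \eqref{series} converges in $L^2$, which proves both claims.
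\end{proof}

Algorithm~\ref{A1} has a random budget and searches long lists. For almost sparse gradients both drawbacks can be removed. The idea is that a coordinate is recovered with less bias when it is perturbed more strongly. We perturb each coordinate at two random strengths and extrapolate to infinite strength.

\begin{algo}[Almost sparse gradient, with parameters $s$ and $\eta>0$]\label{A2}
Let $A$ be the $M\times n$ matrix of Lemma~\ref{bp} for $r=\min(3s,n)$.
\begin{enumerate}
\item For each coordinate $i$, draw a uniform sign $\varepsilon_i$ and an integer $J_i\ge0$ with $P(J_i=j)=2^{-j-1}$. Let $(u_i,u_i')$ be the pair $(2^{J_i},2^{J_i+1})$ in uniformly random order. All these choices are independent.
\item Measure the entries of $A(\varepsilon\circ u\circ g)$ by \eqref{fd} to accuracy $\eta/\sqrt M$, obtaining $y$. Put $p_i=\varepsilon_i\Delta(y)_i/u_i$. Compute $p'$ from $u'$ in the same way.
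\item Of the two numbers $p_i,p_i'$, let $p_i^-$ be the one obtained with weight $2^{J_i}$ and $p_i^+$ the other. Output
$$\hat g_i=p_i^-+(2^{J_i+1}-1)(p_i^+-p_i^-).$$
\end{enumerate}
\end{algo}

\begin{theorem}\label{sparse}
Algorithm~\ref{A2} is non-adaptive and uses $2M+1\le Cs\log(en/s)$ evaluations. Whatever the gradient $g=\nabla f(x)\in\R^n$,
$$\E\hat g=g,\qquad \E\|\hat g-g\|^2\le C\Big(\frac{\sigma_s(g)_1^2}s+\eta^2\Big).$$
\end{theorem}

\begin{proof}
\emph{The weighted vector is almost sparse.} Put $\sigma=\sigma_s(g)_1$. Discard the $s$ largest coordinates of $g$, and let $H_1\ge H_2\ge\cdots$ be the remaining numbers $u_i|g_i|$. Since $P(u_i>t)\le2/t$, a union bound over sets of $l$ coordinates gives
$$P(H_l>t)\le\frac{(2\sigma/t)^l}{l!}\le\Big(\frac{2e\sigma}{lt}\Big)^l.$$
Integration gives $\E H_l^2\le3(2e\sigma/l)^2$ for $l\ge3$. Hence
$$\E\,\sigma_r(u\circ g)_2^2\le\sum_{l>2s}\E H_l^2\le C\sigma^2/s.$$

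\emph{The error of one run.} Put $h=u\circ(p-g)$ and $h'=u'\circ(p'-g)$. Let $z$ be $u\circ g$ with its $r$ largest entries set to zero. Lemma~\ref{bp} gives
$$\|h\|\le\|z\|+C\|A(\varepsilon\circ z)\|+C\eta.$$
Averaging over the signs, $\E[\|A(\varepsilon\circ z)\|^2\mid u]\le4\|z\|^2$. So
\begin{equation}\label{onerun}
\E\|h'\|^2=\E\|h\|^2\le C(\sigma^2/s+\eta^2).
\end{equation}

\emph{Variance.} We have
\begin{equation}\label{extra}
\hat g_i-g_i=(2^{J_i+1}-1)(p_i^+-g_i)-(2^{J_i+1}-2)(p_i^--g_i).
\end{equation}
Each coefficient is at most twice the weight used for the estimate that it multiplies. Thus $|\hat g_i-g_i|\le2|h_i|+2|h_i'|$, and \eqref{onerun} gives the bound on the variance.

\emph{Mean.} Fix $i$ and put $b_j=\E[p_i-g_i\mid u_i=2^j]$. The two runs apply the same function to $(\varepsilon,u)$ and to $(\varepsilon,u')$, because the error in \eqref{fd} depends only on the direction. In either run, the other weights have the same law and are independent of $(u_i,u_i')$. Consequently
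$$\E[p_i^--g_i\mid J_i=j]=b_j,\qquad\E[p_i^+-g_i\mid J_i=j]=b_{j+1}.$$
The left side of \eqref{extra} is integrable, so
$$\E\hat g_i-g_i=\sum_{j\ge0}\big[(1-2^{-j-1})b_{j+1}-(1-2^{-j})b_j\big]=\lim_{j\to\infty}(1-2^{-j})b_j.$$
Finally $P(u_i=2^j)\ge2^{-j-2}$, so $\E\|h\|^2\ge2^{-j-2}4^jb_j^2$. By \eqref{onerun}, $b_j\to0$.
\end{proof}

\begin{remark}
With exact linear measurements one may take $\eta=0$. Theorem~\ref{sparse} is then a statement about compressive sensing alone: the classical error $\sigma_s(g)_1/\sqrt s$ can be had, in mean square, with no bias. Up to a constant factor in $s$, this matches what sparse random approximation achieves when $g$ is known. Indeed, let $\E Z=g$, put $\pi_i=P(Z_i\ne0)$, and suppose that $\sum_i\pi_i\le s$. Then $\operatorname{Var}Z_i\ge g_i^2(1/\pi_i-1)$, and at most $2s$ of the $\pi_i$ exceed $1/2$. Cauchy--Schwarz on the other coordinates gives $\E\|Z-g\|^2\ge\sigma_{2s}(g)_1^2/(2s)$.
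\end{remark}

\subsection{Lower bounds}\label{LB}

A probability measure with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to the standard Gaussian measure. Hence, for a standard Gaussian vector $\xi$ and any observation $Y$,
\begin{equation}\label{info}
\E\|\E[\xi\mid Y]\|^2\le2I(\xi;Y).
\end{equation}
Bounds of this kind are standard in estimation under communication constraints \cite{BHO}. Here the difficulty is that an exact function value can carry arbitrarily many bits. The next lemma hides these bits behind noise that lies in $K$ itself. The \emph{record} of a procedure consists of its internal randomness and the answers it receives.

\begin{lemma}\label{mask}
Let $K\subset\R^n$, $n\ge1$, be a symmetric convex body, let $\pi$ be a symmetric law on $K$, and let $0<\lambda\le1/2$. There are symmetric laws $\nu_1,\nu_2$ on $K$ with the following property. Let $x_1,\dots,x_k$ each have law $\pi$, with any dependence between them. Let $\zeta_1,\dots,\zeta_k$ be i.i.d.\ and independent of them, and put $g_j=(1-\lambda)x_j+\lambda\zeta_j$. Let $Y$ be the record of a procedure that makes $N$ exact linear measurements, each of a single $g_j$.
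\begin{enumerate}
\item[(a)] If $\zeta_j\sim\nu_1$, then $I(x_1,\dots,x_k;Y)\le\E N\log(4n/\lambda)$.
\item[(b)] If $\zeta_j\sim\nu_2$ and the procedure is non-adaptive, then $I(x_1,\dots,x_k;Y)\le2\,\E N\log(1/\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the internal randomness. The statement is invariant under invertible linear maps. So by John's theorem we may assume that $B\subset K\subset\sqrt nB$, where $B$ is the unit ball. Let $\nu_1$ be $N(0,I_n/(2n))$ conditioned on $B$, an event of probability at least $1/2$.

Let $0<\alpha\le1$, let $v_j$ be random vectors in $(1-\alpha)K$, and let $z_j\sim\nu_1$ be i.i.d.\ and independent of them. We claim that measurements of the vectors $v_j+\alpha z_j$ satisfy
\begin{equation}\label{cap}
I(v_1,\dots,v_k;Y)\le\E N\log(4n/\alpha).
\end{equation}
By Gram--Schmidt, and dropping redundant measurements, we may take the directions applied to each vector to be orthonormal. The projection of $\alpha z_j$ on $d\ge1$ orthonormal directions has density at most $2(\sqrt{n/\pi}/\alpha)^d\le(2\sqrt n/\alpha)^d$. Given the $v_j$, the successive conditional densities of the answers multiply to a product of such projection densities, one for each vector measured. This product is at most $(2\sqrt n/\alpha)^N$. Every answer lies in $[-\sqrt n,\sqrt n]$. Let $Q$ be the law of the record when the answers are replaced by independent uniform points of that interval. The likelihood ratio with respect to $Q$ is at most $(4n/\alpha)^N$, and its expected logarithm bounds the mutual information. This proves \eqref{cap}, and (a) is the case $\alpha=\lambda$.

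For (b), let $x^{(1)},x^{(2)},\dots$ have law $\pi$ and let $\zeta^{(0)}\sim\nu_1$, all independent. Put
$$\zeta^{(l)}=(1-\lambda)x^{(l)}+\lambda\zeta^{(l-1)}\in K.$$
Fix $L$ with $2^L\ge4n$, and let $A$ be any matrix with $M$ rows. Given $x^{(l+1)},\dots,x^{(L)}$, observing $A\zeta^{(L)}$ is equivalent to observing $A\zeta^{(l)}$. The chain rule and \eqref{cap} with $\alpha=\lambda^L$ give
$$\sum_{l=1}^LI(x^{(l)};A\zeta^{(l)})=I(x^{(1)},\dots,x^{(L)};A\zeta^{(L)})\le M\log\frac{4n}{\lambda^L}\le2LM\log\frac1\lambda.$$
Let $\nu_2$ be the average of the laws of $\zeta^{(0)},\dots,\zeta^{(L-1)}$. Mutual information is convex in the channel, so $I(x_j;Ag_j)\le2M\log(1/\lambda)$. A non-adaptive procedure observes $A_1g_1,\dots,A_kg_k$ for fixed matrices $A_j$. Since the $\zeta_j$ are independent, the total information is at most $\sum_jI(x_j;A_jg_j)$.
\end{proof}

\begin{theorem}\label{lower}
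Let $K$ be compact and $w=w(K)$. Suppose that for every linear function $f=\ip g\cdot$ with $g\in K$, a procedure makes at most $m$ queries in expectation and returns $\hat g$ with $\E\hat g=g$ and $\E\|\hat g\|^2\le V$.
\begin{enumerate}
\item[(a)] If the queries are comparisons, then $mV\ge w^2/2$.
\item[(b)] If $K$ is a symmetric convex body and the queries are non-adaptive evaluations, then $mV\ge w^2/12$.
\item[(c)] If $K$ is a symmetric convex body and the queries are arbitrary evaluations, then $mV\ge w^2/(8\log8n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x(\xi)$ maximize $\ip\xi\cdot$ over $K$, so that $\E\ip{x(\xi)}\xi=w$. Let $g\in K$ be any random vector defined jointly with $\xi$. Unbiasedness, Cauchy--Schwarz and \eqref{info} give
$$(\E\ip g\xi)^2=\big(\E\ip{\hat g}{\E[\xi\mid Y]}\big)^2\le2V\,I(\xi;Y).$$
For (a), take $g=x(\xi)$. Given the internal randomness, the possible strings of answers form a prefix-free binary code, so $I(\xi;Y)\le m\log2$.

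For (b) and (c), the maximizer is almost surely unique, so its law $\pi$ is symmetric. Take $g=(x(\xi)+\zeta)/2$ as in Lemma~\ref{mask}, with $k=1$ and $\lambda=1/2$. The left side is $w^2/4$. The information is at most $2m\log2$ in case (b) and at most $m\log8n$ in case (c).
\end{proof}

\begin{remark}
If $0\in K$, then $\|g\|\le\sqrt{2\pi}\,w$ on $K$, and Theorem~\ref{general} with $m=1$ makes the product of cost and second moment at most $Cw^2$. So for comparisons the least such product is of order $w(K)^2$, for every such $K$. On $K_s$, Algorithm~\ref{A2} with $\eta=1$ has $V\le C$. By (b), every non-adaptive procedure with its guarantee needs $cs\log(en/s)$ evaluations.
\end{remark}

\section{Applications}\label{App}

We return to the two problems considered in \cite{BDS}. In both, the error now tends to zero while the expected cost of each gradient stays bounded.

\subsection{Manifold Learning: Estimating e.d.r.\ space}

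Let $X$ have law $P$, and let $G=\E[\nabla f(X)\nabla f(X)^T]$ be the expected gradient outer product. Its leading eigenvectors are the effective dimension reducing (e.d.r.) directions \cite{BDS,TWKS}. By the Davis--Kahan theorem, an estimate of $G$ with error $\epsilon$ determines their span up to $O(\epsilon)$ divided by the spectral gap.

\begin{theorem}\label{egop}
Let $K$ be a symmetric convex body with $\max_{g\in K}\|g\|=1$, let $w=w(K)$, and let $P$ be a known law with a density. Let $\mathcal F_\beta$ be the class of functions whose gradient is $\beta$-Lipschitz and takes values in $K$. Let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] For every $\beta$, there is an estimator with $\E\|\hat G-G\|^2\le\epsilon^2$ on $\mathcal F_\beta$ that uses at most $Cw^2/\epsilon^2$ evaluations in expectation. For $K=K_s$ it can be taken non-adaptive, with a fixed number of evaluations.
\item[(b)] Let $\epsilon\le cw/\sqrt n$ and $\beta\ge\beta_0(K,P,\epsilon)$. Every estimator with $\E\|\hat G-G\|_{\rm op}^2\le\epsilon^2$ on $\mathcal F_\beta$ uses at least $cw^2/(\epsilon^2\log8n)$ evaluations in expectation for some $f\in\mathcal F_\beta$. A non-adaptive one uses at least $cw^2/\epsilon^2$.
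\item[(c)] For $K=K_s$, the bounds in (b) hold for all $\epsilon\le c$. The non-adaptive complexity is then of order $s\log(en/s)/\epsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use Algorithm~\ref{A1} with $m=w^2$, or Algorithm~\ref{A2} with $\eta=1$. In both cases $\E\|\hat g\|^2\le C$. Draw $X_1,\dots,X_r$ from $P$, and compute two independent estimates $\hat g_i,\hat g_i'$ of $\nabla f(X_i)$. The matrices $\hat g_i(\hat g_i')^T$ are independent, with mean $G$ and second moment at most $C^2$. Take their average, with $r=\lceil C^2/\epsilon^2\rceil$.

\emph{A reduction for (b) and (c).} Fix a unit vector $v\in K$ and an integer $k$. For $g\in K$ put
$$u(g)=v/2+g/4,\qquad\psi(g)=\ip{u(g)}v\,u(g).$$
Then $u(g)\in\frac34K$, $\|u(g)\|\ge1/4$ and $\|\psi(g)\|\le1$. Divide $\R^n$ into $k$ slabs of probability $1/k$. Choose smooth functions $\chi_j:\R^n\to[0,1]$, compactly supported in the respective open slabs, with $\E\chi_j(X)^2\ge(1-\epsilon/2)/k$. For $g_1,\dots,g_k\in K$ and $\tau>0$ define
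$$f(x)=\sum_{j=1}^k\chi_j(x)\,\tau\sin\big(\ip{u(g_j)}x/\tau\big).$$
On the $j$th slab, $\nabla f(x)=\chi_j(x)\cos(\ip{u(g_j)}x/\tau)\,u(g_j)+O(\tau)$, uniformly in $x$ and the $g_j$. For small $\tau$ this lies in $K$, and $f\in\mathcal F_{\beta_0}$ with $\beta_0$ independent of the $g_j$. By the Riemann--Lebesgue lemma,
$$G\to\tfrac12\sum_j\E\chi_j(X)^2\;u(g_j)u(g_j)^T\qquad(\tau\to0),$$
again uniformly. Fix $\tau$ so small that $2Gv$ is within $\epsilon$ of $\bar\psi=k^{-1}\sum_j\psi(g_j)$. Each evaluation of $f$ is determined by one linear measurement of one $g_j$. So $\hat\psi=2\hat Gv$ is obtained by a procedure as in Lemma~\ref{mask}, and
\begin{equation}\label{avg}
\E\|\hat\psi-\bar\psi\|^2\le9\epsilon^2.
\end{equation}
By that lemma, it suffices to choose the $x_j$ and a constant $\lambda$ for which \eqref{avg} forces $\mathcal I:=I(x_1,\dots,x_k;Y)\ge cw^2/\epsilon^2$.

(b) We use a Gaussian form of the van Trees argument \cite{GL}. Take $k=\lceil\epsilon^{-2}\rceil$ and $\lambda=1/2$. Let $\mu,\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors, and put $x_j=x(\mu+\xi_j)$, with $x(\cdot)$ as in Theorem~\ref{lower}. Let $\Psi(\mu)=\E[\psi(g_1)\mid\mu]$. Given $\mu$ the $g_j$ are i.i.d., so $\E\|\hat\psi-\Psi(\mu)\|^2\le16\epsilon^2$.

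The Gaussian vector $S=\sum_j\xi_j-\mu$ is uncorrelated with every $\mu+\xi_j$. It is therefore independent of $Y$. With $\xi=(\mu+\xi_1)/\sqrt2$ we get
$$\E\ip{\hat\psi-\Psi(\mu)}S=\E\ip{\psi(g_1)}\mu=2^{-1/2}\,\E\ip{\psi(g_1)}\xi.$$
The pair $(g_1,\xi)$ is symmetric, so only the odd part $(g+\ip gv v)/8$ of $\psi$ contributes. We have $\E\ip{g_1}\xi=w/2$. Also $\E[\ip{x(\xi)}v\ip v\xi]\ge0$. To see this, apply $\ip{x(\xi)-x(\xi')}{\xi-\xi'}\ge0$ to the reflection $\xi'$ of $\xi$ in $v^\perp$. Hence
$$\E\ip{\hat\psi-\Psi(\mu)}S\ge w/23.$$

On the left we may replace $S$ by $\E[S\mid\mu,Y]$. Given $\mu$, the pairs $(\xi_j,\zeta_j)$ are independent, and they stay so after each measurement. Each measurement thus changes the conditional mean of only one $\xi_j$. Since martingale increments are orthogonal, \eqref{info} gives
$$\E\|\E[S\mid\mu,Y]\|^2=n+\sum_j\E\|\E[\xi_j\mid\mu,Y]\|^2\le n+2I(\xi_1,\dots,\xi_k;Y\mid\mu)\le n+2\mathcal I.$$
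So $w/23\le4\epsilon\sqrt{n+2\mathcal I}$. For $\epsilon\le w/(200\sqrt n)$ this gives $\mathcal I\ge cw^2/\epsilon^2$.

(c) Let $v$ be the first coordinate vector, and apply Lemma~\ref{mask} to the body $K_s\cap v^\perp$ in $v^\perp$, with $\lambda=1/48$. There $\psi(g)=v/4+g/8$. So by \eqref{avg}, the mean of the $g_j$ can be estimated with mean square error $(24\epsilon)^2$.

Let $\Sigma$ be the set of $s$-sparse unit vectors in $v^\perp$. Its width $w_0$ is of the same order as $w$. Let $x_j$ maximize $\ip{\xi_j}\cdot$ over $\Sigma$, for independent standard Gaussian vectors $\xi_j$. Put $\bar g_j=\E[g_j\mid Y]$, and let $\hat x_j\in\Sigma$ be nearest to $\bar g_j$. Since $\|g_j-x_j\|\le2\lambda$,
$$\|x_j-\hat x_j\|\le2\|g_j-\bar g_j\|+1/12.$$
The vector $x_j-\hat x_j$ is $2s$-sparse, so $\ip{x_j-\hat x_j}{\xi_j}\le\sqrt2\,\|x_j-\hat x_j\|\ip{x_j}{\xi_j}$. The Gaussian Poincar\'e inequality gives $\E\ip{x_j}{\xi_j}^2\le w_0^2+1\le3w_0^2$. Bounding $\E\ip{\hat x_j}{\xi_j}$ by \eqref{info}, we obtain
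$$w_0=\E\ip{x_j}{\xi_j}\le3w_0\big(\E\|x_j-\hat x_j\|^2\big)^{1/2}+\sqrt{2I(x_j;Y)}.$$
Thus $I(x_j;Y)\le w_0^2/8$ implies $\E\|g_j-\bar g_j\|^2\ge1/24^2$.

By independence, $\sum_jI(x_j;Y)\le\mathcal I$. So if $\mathcal I\le kw_0^2/16$, this conclusion holds for at least half of the indices. The $g_j$ are independent given $Y$, so any estimate of their mean then has mean square error at least $1/(1152k)$. For $\epsilon\le10^{-3}$ and $k=\lfloor10^{-6}\epsilon^{-2}\rfloor$ this exceeds $(24\epsilon)^2$. Hence $\mathcal I>kw_0^2/16\ge cw^2/\epsilon^2$.
\end{proof}

\begin{remark}
A smooth function is $1$-Lipschitz for the maximum norm, the hypothesis of Austin's theorem, exactly when its gradient lies in $K_1$. For such functions the non-adaptive complexity is of order $\epsilon^{-2}\log n$, with no assumption of exact sparsity. Recovering each of $\epsilon^{-2}$ gradients to accuracy $\epsilon$ by the usual bound for $l_1$-minimization gives only $O(\epsilon^{-4}\log n)$.
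\end{remark}

\subsection{Optimization}

Let $f(x)=\E F(x;\omega)$, where a sample $F(\cdot\,;\omega)$ can be evaluated at several points. Suppose that the gradient of every sample is $\beta$-Lipschitz and takes values in a compact set $K\ni0$ with $w(K)>0$. At step $k$, draw a fresh sample and let $\hat g_k$ be the output of Algorithm~\ref{A1} at $x_k$, with $m=1$. Each step uses $O(1)$ evaluations on average, as SP does.

\begin{theorem}\label{opt}
\begin{enumerate}
\item[(a)] Let $f$ be bounded below and $x_{k+1}=x_k-a_k\hat g_k$, where $a_k>0$, $\sum a_k=\infty$ and $\sum a_k^2<\infty$. Then, almost surely, $f(x_k)$ converges and $\nabla f(x_k)\to0$.
\item[(b)] Let $f$ be convex. Start at $x_1=0$, use the constant step $a=1/(w(K)\sqrt T)$, and project each iterate on the unit ball $B$. Then the average $\bar x$ of $x_1,\dots,x_T$ satisfies
$$\E f(\bar x)-\min_Bf\le Cw(K)/\sqrt T.$$
\end{enumerate}
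\end{theorem}

\begin{proof}
By Theorem~\ref{general}, given the past, $\hat g_k$ has mean $\nabla f(x_k)$ and second moment at most $Cw(K)^2$. Proposition 3 of \cite{BT} applies to a Lipschitz gradient, such step sizes, and conditionally centered noise of bounded conditional variance. It states that almost surely either $f(x_k)\to-\infty$, or $f(x_k)$ converges and $\nabla f(x_k)\to0$. This gives (a).

For (b), let $x^*$ minimize $f$ on $B$. Projection does not increase the distance to $x^*$, so by convexity
$$\E\|x_{k+1}-x^*\|^2\le\E\|x_k-x^*\|^2-2a\,\E[f(x_k)-f(x^*)]+Ca^2w(K)^2.$$
Sum over $k$ and apply Jensen's inequality.
\end{proof}

For $K=B$, part (b) is the optimal rate $\sqrt{n/T}$ of Duchi, Jordan, Wainwright and Wibisono \cite{DJWW}. For $K=K_s$ it is $\sqrt{s\log(en/s)/T}$. The same proof applies to Algorithm~\ref{A2}, with step $1/\sqrt T$, and gives error $O(1/\sqrt T)$ with a fixed budget of $O(s\log(en/s))$ evaluations per step.

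\section{Concluding remarks}

The bias of compressive gradient estimation can be removed exactly, at the price of a constant factor in the standard bounds. The cost of an unbiased gradient is governed by the Gaussian width of the set in which the gradient lies.

The results have three limitations. First, they assume that a given function, or a given sample, is evaluated without additive noise, since the steps in \eqref{fd} can be very small. Second, Algorithm~\ref{A1} is economical in evaluations but not in computation, and we have given an efficient decoder only for almost sparse gradients. Third, for adaptive procedures that see exact values, our upper and lower bounds differ by a factor of order $\log n$. We have not determined for which sets $K$ that factor can actually be gained.

\end{document}
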